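# Price Regulation in Credence Goods Markets with Unknown Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator restricts the prices of an expert who can falsify his diagnosis whenever he is not monitored. There are $N$ problems, each with its own efficient treatment. The client knows the expert's costs, the regulator knows only a range for each cost, and play follows the expert-preferred equilibrium. Honest service throughout the range requires, at almost every cost vector, an *anchor*: a treatment that the unmonitored expert cannot talk all his clients into replacing. Monitoring destroys anchors. If prices ever let an unadvised client strictly gain from buying, an honest regulation must hold that client's surplus constant.

When prices must cover costs and each treatment is most valuable for its own problem, there is an explicit monitoring threshold. Below it, a cap on one price gives the client the whole surplus as cost uncertainty vanishes. Above it, every price regulation leaves her a loss that does not vanish. In this limit a share $1/N$ can always be secured, and no larger share can be guaranteed.

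**Keywords:** Credence Goods, Price Regulation, Credibility, Monitoring, Delegation

**JEL Code:** D82, D83, L51

## 1 Introduction

Patients, car owners and small investors buy from the same party who tells them what to buy. The standard remedy for this conflict of interest is to give the seller the same margin on every service, so that he gains nothing from steering. A public fee schedule can do this only if its authors know the seller's costs.

Hu and Lei (2023b) compare price regulation with monitoring in a market with two treatments and known costs. They show that, at fixed prices, monitoring leaves the client's best equilibrium payoff unchanged. They also show that this payoff drops discontinuously once the margins are not exactly equal. The second finding is troubling, because a fixed price list equalizes margins only on a null set of costs. A regulator could instead let the expert choose among price lists, in the hope that he equalizes the margins himself. Can any such rule work, and does monitoring help it?

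This paper answers both questions for any finite number of problems, each with its own efficient treatment. We keep Hu and Lei's market game: the client knows the costs, the expert is monitored with probability $\chi<1$, and his preferred equilibrium is played. The regulator knows only a range for each cost and may permit an arbitrary set of price lists.

The answers depend on one statistic. Consider the clients who need treatment $k$, and let $\kappa_k$ be the fraction whom even a fully credible expert could not persuade to buy another treatment. Call $k$ an *anchor* if $\chi<\kappa_k$. We find that honest service at all costs requires an anchor at almost every cost vector. Conversely, a cap on the price of an anchor leads the expert to equalize the other margins himself (Lemma 2 and Theorem 1). Monitoring therefore shrinks the set of honest regulations, and the set becomes empty before monitoring is perfect.

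We can say more if prices ever allow an unadvised client to gain strictly from buying. An honest regulation must then hold her surplus constant across costs. When her preferred treatment does not vary with costs, this amounts to capping that one price and leaving all others free (Theorem 2).

We then turn to all regulations, honest or not. Here we assume that prices cover costs and that each treatment is most valuable for its own problem. The client's gains from all her options but one are bounded by a multiple of $1-\chi$ (Theorem 3). As cost uncertainty vanishes, she can be given the whole surplus if $\chi<\max_k\kappa_k$, evaluated at cost prices, and she cannot if the inequality is reversed. In this limit she can always be given a share $1/N$, and this guarantee is tight (Theorem 4).

For Hu and Lei's two-treatment market we compute the limit exactly, except at one value of $\chi$. It is nonincreasing in monitoring and can jump down (Proposition 1).

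### 1.1 Literature

Research on expert fraud goes back to Darby and Karni (1973). The role of equal margins is developed by Emons (1997) and Dulleck and Kerschbamer (2006). Hu and Lei (2023a) solve an unregulated market with many treatments and cheap talk. The closest paper is Hu and Lei (2023b), from which we take the market game and the policy question.

Several papers show that equal margins are fragile when the *client* does not know the expert's incentives. See Hilger (2016) on unobserved costs, Kerschbamer, Sutter and Dulleck (2017) on social preferences, and Diehl and Kuzmics (2021) on cheap talk in general. Li, Ouyang and Zhang (2022) study private costs under liability. In our model only the regulator is uninformed, so honesty can be achieved and the question is how.

The limited-commitment protocol is due to Min (2021) and Lipnowski, Ravid and Shishkin (2022). It lies between Kamenica and Gentzkow (2011) and Lipnowski and Ravid (2020). We use the value formula of Lipnowski, Ravid and Shishkin. They also show that a receiver can benefit from a less credible sender when payoffs are fixed. That effect is absent from the client's best payoff in the two-treatment market (Hu and Lei, 2023b, Proposition 5). Our effect has a different source: an expert who cannot profit from unequal margins is willing to reveal his costs.

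Regulation under unknown costs begins with Baron and Myerson (1982). Offering a multiproduct firm a set of price vectors follows Armstrong and Vickers (2000), whose firm does not advise its customers. Rules that guarantee consumers a given surplus are familiar from that literature. In Theorem 2 the guarantee must be written for a client who ignores the firm's advice. Our necessity proofs use the standard envelope argument (Milgrom and Segal, 2002).

## 2 Model

The parties are Regulator, Expert (he) and Client (she). Client's problem is $t\in T=\{1,\dots,N\}$, where $N\ge2$, and it has prior probability $\mu_t>0$. Her actions are $A=T\cup\{0\}$. Action $a\in T$ is the purchase of treatment $a$, and action $0$ is no purchase.

Treatment $a$ yields a benefit $b(t,a)\in[0,\bar b]$ and costs Expert $c_a$. At a price list $p\in\mathbb R^N_+$, Client obtains $b(t,a)-p_a$ and Expert obtains the margin $m_a=p_a-c_a$. We set $b(t,0)=p_0=c_0=m_0=0$.

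**Information.** Expert and Client know the cost vector $c$. Regulator knows $b$, $\mu$ and $\chi$, and knows that $c$ lies in a nonempty bounded open box $C\subset\mathbb R^N_{++}$. Equivalently, one rule must govern many local markets with different costs. The game proceeds as follows.

1. Regulator announces a *regulation*, a set $R\subseteq\mathbb R^N_+$ of permitted price lists.
2. Expert posts some $p\in R$ and an experiment, which maps problems to lotteries over a finite set of messages.
3. Expert privately learns $t$. With probability $\chi\in[0,1)$, his *credibility*, he is monitored and the experiment generates the message. Otherwise he picks the message himself. Client does not see which case occurred.
4. Client chooses an action, and Expert must supply what she orders.

**Assumptions.** Let $s_t(c)=b(t,t)-c_t$.

- **(A1)** Each problem has its own efficient treatment: $s_t(c)>b(t,a)-c_a$ for all $c\in C$, $t\in T$ and $a\in A\setminus\{t\}$.
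- **(A2)** Each treatment is most valuable for its own problem: $b(a,a)>b(t,a)$ for all distinct $a,t\in T$.

Assumption (A1) is maintained throughout, while (A2) is used only for the results of Section 5. The first-best surplus is $S(c)=\sum_t\mu_ts_t(c)$.

The *binary market* of Hu and Lei (2023b) satisfies both assumptions. It has $b(1,1)=b(1,2)=l_1$, $b(2,1)=0$ and $b(2,2)=l_2$, with $c_2>c_1$ and $s_2>s_1>0$. In that market we write $q=\mu_2$ and $\Delta=c_2-c_1$.

### 2.1 Solution concept

A *$p$-equilibrium* consists of an experiment, a reporting strategy for the unmonitored Expert, and Client's beliefs and strategy. Beliefs follow Bayes's rule where possible, Client best responds, and the unmonitored Expert sends only messages that maximize his expected margin. As in Hu and Lei (2023b), every price list is followed by a $p$-equilibrium that maximizes Expert's ex ante payoff. Denote this payoff by $v_\chi(p,c)$.

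**Definition 1.** An *outcome* of $R$ assigns to every $c\in C$ a list $p(c)\in\arg\max_{p\in R}v_\chi(p,c)$ and an Expert-optimal $p(c)$-equilibrium. The outcome is *viable* if $p(c)\ge c$ for all $c$. It is *honest* if it is viable and, for all $c$ and $t$, a Client with problem $t$ buys treatment $t$ with probability one.

Viability is a constraint on Regulator. Expert may deviate to any permitted list.

## 3 Benchmarks

### 3.1 Known costs

If Regulator knew $c$, she could impose $p=c$. Full disclosure would then be an Expert-optimal equilibrium, and Client would obtain $S(c)$ at every credibility level.

### 3.2 Fixed prices

Under honest service, the unmonitored Expert willingly induces every treatment, so all margins are equal. Client learns her problem, so the common margin is at most $\min_ts_t(c)$. A single price list therefore supports honest service only on a null set of costs.

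Prices must thus respond to costs. A *margin schedule* is a function $M$ on $C$ with $0\le M(c)\le\min_ts_t(c)$. Its price lists are $p(c)=c+M(c)\mathbf 1$. At such a list full disclosure is an equilibrium, and it is Expert-optimal because no action pays him more than $M(c)$.

Call $M$ *sustainable* if it arises in an honest outcome of some regulation. This holds if and only if

$$v_\chi(p(c'),c)\le M(c)\qquad\text{for all }c,c'\in C.\tag{1}$$

For sufficiency, take $R=\{p(c'):c'\in C\}$.

## 4 Honest regulation

### 4.1 Expert's $p$-equilibrium value

Represent a message by the vector $y\in\mathbb R^T_+$ of its joint probabilities with the problems. Write $|y|=\sum_ty(t)$ and $u(y,a)=\sum_ty(t)(b(t,a)-p_a)$.

A *plan* at $p$ is a finite family $(y_i,a_i)$ such that $\sum_iy_i=\mu$ and each $a_i$ maximizes $u(y_i,\cdot)$. The set of plans does not depend on costs. For $B\subseteq A$, let

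$$x(t,B)=\sum_{i:\,a_i\in B}y_i(t),\qquad d(B)=\sum_tx(t,B).$$

Thus $d(B)$ is the demand for actions in $B$. Given costs, a *level* $\ell\in\mathbb R$ is *feasible* for the plan if

$$x(t,\{a:m_a\ge\ell\})\ge(1-\chi)\mu_t\qquad\text{for all }t.\tag{2}$$

This says that messages worth at least $\ell$ have room for every unmonitored report. The *value* of the plan and level is $\sum_ad(a)\min\{m_a,\ell\}$.

The next lemma restates the formula of Lipnowski, Ravid and Shishkin (2022).

**Lemma 1.** *The payoff $v_\chi(p,c)$ is the largest value of a plan at $p$ and a feasible level. It is nondecreasing in $\chi$ and $1$-Lipschitz in $c$ for the sup norm.*

*Proof.* See Appendix A.1.

### 4.2 Anchors

**Definition 2.** For a treatment $k$, let

$$\kappa_k(p)=1-\max_{\text{plans at }p}\frac{x(k,T\setminus\{k\})}{\mu_k}.$$

Treatment $k$ is an *anchor* at $p$ if $\chi<\kappa_k(p)$.

Messages with the same action can be merged, so $\kappa_k(p)$ is found by solving a linear program.

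**Lemma 2.** *Let $p=c+M\mathbf 1$ with $M\ge0$, and let $k$ be an anchor at $p$. Then $v_\chi(p',c)\le M$ for every list $p'$ with $p'_k\le p_k$.*

*Proof.* See Appendix A.2.

A cap on the anchor's price therefore caps Expert's entire profit. If he raised other margins, Client would expect every unmonitored report to promote those treatments. There would be too many such reports for her to follow them.

In the binary market, consider the highest list that supports honest service, $(l_1,l_1+\Delta)$. The inequalities in Appendix A.8 give

$$\kappa_1=\max\Big\{0,\ \frac{\Delta-q(l_2-l_1)}{(1-q)\Delta}\Big\}.$$

This is the credibility threshold in Hu and Lei (2023b, Proposition 3). In their unregulated market, Client's willingness to pay plays the part of the cap.

### 4.3 Sustainable margins

Given a margin schedule, write $w(c)=-\nabla M(c)$ wherever the gradient exists. A binding cap on a price index, $w\cdot p\le K$ with weights that sum to one, gives $M(c)=K-w\cdot c$. So $w(c)$ lists the local weights that a regulation places on the prices.

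**Theorem 1.** *Let $M$ be a margin schedule, and consider the following condition.*

> **(W)** *$M$ is Lipschitz. For almost every $c$, the weights $w(c)$ are nonnegative and sum to one, and $w_k(c)\le\mu_k\kappa_k(p(c))$ for each treatment $k$ that is not an anchor at $p(c)$.*

*(i) If $M$ is sustainable, then (W) holds. In particular, for almost every $c$ the list $p(c)$ has an anchor, and the anchors carry total weight at least $1-\chi$.*

*(ii) Conversely, (W) implies that $M$ is sustainable under either of the following conditions: (a) only anchors have positive weight, almost everywhere; (b) $p(c')\ge c$ for all $c,c'\in C$.*

*Proof.* See Appendix A.3.

The characterization is therefore exact for schedules whose prices cover every possible cost. It is also exact at $\chi=0$, where (W) implies (a).

To see why an anchor is needed, raise the $N$ costs by $\delta$ one at a time. If $k$ is not an anchor, Expert can respond to the increase in $c_k$ by keeping his list and selling $k$ with probability at most $\chi\mu_k$. Without anchors, the $N$ steps cost him at most $\chi\delta$ in total. Now lower all costs by $\delta$ at once. He gains at least $\delta$ by keeping his list. His costs are back where they started and his profit is higher, which is impossible.

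As an application, take a cap on the average price, weighted by honest demand $w=\mu$. Its margin schedule is sustainable if and only if *every* treatment is an anchor at almost every cost vector.

**Corollary 1.** *A schedule that is sustainable at $\chi$ is sustainable at every lower credibility. For every market and box $C$ there is $\bar\chi<1$ such that no regulation has an honest outcome when $\chi\in[\bar\chi,1)$.*

*Proof.* See Appendix A.4.

### 4.4 One regulated price

Let $\pi(c)=\max_{a\in T}\{\sum_t\mu_tb(t,a)-c_a\}$. Call the maximizer, which is unique for almost every $c$, the *default treatment*. At the list $p(c)$, the best purchase of an unadvised Client gives her $\pi(c)-M(c)$. Call a schedule *protective* if this is strictly positive for at least one $c\in C$.

**Theorem 2.** *A protective margin schedule $M$ is sustainable if and only if both of the following hold:*

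*(a) there is a constant $\bar u>0$ such that $M(c)=\pi(c)-\bar u$ for all $c\in C$;*

*(b) the default treatment is an anchor at $p(c)$ for almost every $c$.*

*If the default is the same treatment $k$ throughout $C$, such a schedule is sustained by the single cap $p_k\le\sum_t\mu_tb(t,k)-\bar u$, with all other prices free.*

*Proof.* See Appendix A.5.

Within this class Regulator has only one number to choose. Client receives $\bar u+S(c)-\pi(c)$, which is her guarantee plus the entire social value of the diagnosis.

## 5 Welfare analysis

We now impose (A2) and consider all viable outcomes, including dishonest ones.

### 5.1 Client's gains under arbitrary regulation

In an equilibrium with messages $(y_i)$, define Client's *gain from action $a\in A$* by

$$g_a=\sum_i\Big(u(y_i,a)-\max_{j\ne a}u(y_i,j)\Big)^+.$$

This is what she would lose if $a$ were removed and her information stayed the same. In the known-cost benchmark, every treatment has a positive gain that does not depend on $\chi$.

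**Theorem 3.** *Take any regulation and any viable outcome. For almost every $c$:*

*(i) either $g_a=0$ for some treatment $a$, or $p(c)$ has a common margin in $[0,\min_ts_t(c))$ and has an anchor;*

*(ii) the gains satisfy*

$$\sum_{a\in A}g_a-\max_{a\in A}g_a\le2\bar b\,(1-\chi).$$

*Proof.* See Appendix A.6.

By (ii), intense monitoring leaves Client with a substantial gain from at most one option, whatever Regulator does. The reason is that a recommendation she strictly prefers to follow has room for misdiagnosed cases. Two recommendations with enough room let Expert shift demand in response to any small cost change.

### 5.2 Monitoring and the value of regulation

Fix $c^\circ\in C$, and let costs be uniformly distributed on the open cube of radius $\varepsilon$ around $c^\circ$. Let $W_\chi(\varepsilon)$ be the supremum of Client's expected payoff over all regulations and all viable outcomes with measurable payoffs. Define

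$$\chi^\circ=\max_k\kappa_k(c^\circ),\qquad S_k(c)=\sum_t\mu_t\big(b(t,k)-c_k\big)^+.$$

Thus $S_k$ is the surplus that treatment $k$ can create alone. Call the market *specialized* if there is no belief at which two different treatments both have an expected benefit at least as large as their cost under $c^\circ$.

**Theorem 4.** *The threshold satisfies $\chi^\circ<1$, and the following hold as $\varepsilon\to0$.*

*(i) If $\chi<\chi^\circ$, then $W_\chi(\varepsilon)\to S(c^\circ)$, and a cap on one price attains this limit.*

*(ii) If $\chi>\chi^\circ$, then $\limsup W_\chi(\varepsilon)<S(c^\circ)$.*

*(iii) For every $\chi$,*

$$\liminf W_\chi(\varepsilon)\ge\max_kS_k(c^\circ)\ge S(c^\circ)/N.$$

*In a specialized market, also*

$$\limsup W_\chi(\varepsilon)\le\max_kS_k(c^\circ)+2\bar b(1-\chi).$$

*Proof.* See Appendix A.7.

The share $1/N$ cannot be improved. Let $\mu$ be uniform, let $b(t,a)$ equal $1$ if $t=a$ and $0$ otherwise, and let $c^\circ_a=1-s$ with $0<s<1/N$. This market is specialized, with $S=s$ and $S_k=s/N$. At cost prices, each recommendation can hold a mass $s/(N(1-s))$ of other problems, so

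$$\chi^\circ=\frac{1-Ns}{1-s}>0.$$

In the limit, Client gets the whole surplus when $\chi<\chi^\circ$. Her share tends to $1/N$ as $\chi\to1$.

### 5.3 The binary market

In the binary market we can compute the value of the best regulation. Evaluate all quantities at $c^\circ$, and let

$$\rho=\frac{q(l_2-\Delta)}{(1-q)\Delta},\qquad\hat\chi=1-\min\{\rho,1/\rho\},$$

$$M^1_\chi=\frac{qs_2+(1-\chi)(1-q)(l_1-c_2)}{q+(1-\chi)(1-q)},\qquad M^2_\chi=\frac{(1-q)s_1-(1-\chi)qc_1}{1-q+(1-\chi)q}.$$

**Proposition 1.** *In the binary market, $W_\chi=\lim_{\varepsilon\to0}W_\chi(\varepsilon)$ exists for $\chi\ne\hat\chi$. It equals $S$ for $\chi<\hat\chi$. For $\chi>\hat\chi$,*

$$W_\chi=\max\Big\{S-\big(\min\{M^1_\chi,M^2_\chi\}\big)^+,\ \ (1-q)s_1,\ \ qs_2+(1-q)(l_1-c_2)^+\Big\}.$$

*In particular, $W_\chi$ is nonincreasing in $\chi$.*

*Proof.* See Appendix A.8.

The first term comes from conceding a margin just large enough to restore an anchor. The other two come from supplying one treatment at cost and giving up on the other.

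For example, let $(l_1,l_2)=(4,10)$, $c^\circ=(1,4)$ and $q=1/3$. Then $S=4$ and

$$W_\chi=\begin{cases}4&\text{if }\chi<1/7,\\[2pt]4-\dfrac{5+\chi}{3-\chi}&\text{if }1/7<\chi\le1/3,\\[6pt]2&\text{if }\chi\ge1/3.\end{cases}$$

With known costs, Client would get $4$ at every $\chi$. With arbitrarily small cost uncertainty, her limit payoff drops from $4$ to $2.2$ as monitoring passes $1/7$.

For $N\ge3$ we do not determine the exact value above $\chi^\circ$, and we do not claim that it is monotone there.

## 6 Discussions

### 6.1 Transfers and ties

Suppose that Regulator can attach a lump-sum transfer to each permitted list. The need for an anchor remains, and so does Theorem 3. Their proofs use only the fact that an Expert whose costs change may keep his old choice. The welfare formulas are different, since they rely on the absence of transfers and on prices that cover costs.

Our negative results hold however Expert breaks ties among his optimal choices. The positive results break ties in Client's favor, as does the welfare measure of Hu and Lei (2023b). Under a sustainable schedule, honesty is Client's best outcome among those optimal for Expert, because it maximizes total surplus.

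### 6.2 Costs hidden from Client

If Client does not know $c$ either, honest service is possible only on a null set of costs. The argument is in the spirit of Hilger (2016) and Diehl and Kuzmics (2021).

Client's strategy no longer depends on $c$. Expert's equilibrium payoff is then a supremum of affine functions of $c$, so it is convex and differentiable almost everywhere. An honest Expert would do equally well by always inducing treatment $1$ when unmonitored. These two optimal strategies have different demand vectors, so his payoff has a kink at his cost vector. Client's knowledge of costs is thus what makes honest regulation possible.

## A Appendix

We use two standard facts about locally Lipschitz functions. They are differentiable almost everywhere (Rademacher's theorem). Also, a bound on a directional derivative that holds almost everywhere in an open set holds along every segment of that direction in the set, as one sees by mollifying. We write $e_k$ for the $k$th unit vector.

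### A.1 Proof of Lemma 1

Let $V(\nu)$ be the largest margin among Client's best responses to the belief $\nu$, and let $\bar V$ be its quasiconcave envelope. Theorem 1 of Lipnowski, Ravid and Shishkin (2022) states that an Expert-optimal equilibrium exists and has payoff

$$\max_{\beta,\gamma\in\Delta(T),\ \lambda\in[0,1]}\ \lambda\,\operatorname{cav}\big[\min\{V,\bar V(\gamma)\}\big](\beta)+(1-\lambda)\bar V(\gamma),$$

subject to $\lambda\beta+(1-\lambda)\gamma=\mu$ and $(1-\lambda)\gamma\ge(1-\chi)\mu$. Here $\operatorname{cav}$ is the concave envelope and $\Delta(T)$ is the set of beliefs.

Take a plan and a feasible level $\ell$. Let $(1-\lambda)\gamma$ be the sum of the $y_i$ with $m_{a_i}\ge\ell$, and let $\lambda\beta$ be the sum of the others. The constraints hold by (2). Since $\gamma$ averages beliefs at which $V\ge\ell$, we have $\bar V(\gamma)\ge\ell$. The first term of the objective is then at least $\sum_{i:\,m_{a_i}<\ell}|y_i|m_{a_i}$. So $v_\chi(p,c)$ is at least the value of the plan and level.

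Conversely, take an Expert-optimal equilibrium with on-path messages $y_i$. Let $a_i$ be a highest-margin action among those Client plays after message $i$, and let $\ell$ be the largest payoff from any message. We call this the *plan and level of the equilibrium*. Messages of the unmonitored Expert pay $\ell$, so they have $m_{a_i}\ge\ell$, and (2) holds. Message $i$ pays at most $\min\{m_{a_i},\ell\}$. Hence this plan and level attain $v_\chi(p,c)$.

A higher $\chi$ relaxes (2). If costs move by at most $\delta$, the level $\ell-\delta$ is feasible and the value falls by at most $\delta$. ∎

### A.2 Proof of Lemma 2

We first record some properties of plans. Call $p$ *separating* if, for every $t$, treatment $t$ is optimal for a Client who knows that her problem is $t$. By (A1), the list $c+M\mathbf1$ is separating whenever $M\le\min_ts_t(c)$.

**Claim 1.** *(a) If $p$ is separating and $k\in T$, some plan at $p$ has $d(0)=0$, $x(t,k)=0$ for $t\ne k$, and $x(k,k)=\mu_k\kappa_k(p)$.*

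*(b) Let $B\subseteq T$ and $p=p'+z$, where $z_a\le0$ and $z_a\le z_j$ for all $a\in B$ and $j\in T\setminus B$. Then every plan at $p'$ satisfies*

$$\mu_k\kappa_k(p)\le\mu_k-x(k,B)\qquad\text{for all }k\in T\setminus B.$$

*Proof.* (a) Take a plan attaining the maximum in Definition 2. Split each message with $a_i\in\{0,k\}$ by revealing the problem $t$ and recommending treatment $t$.

(b) Keep the messages of the plan. If $a_i\in B$, then at $p$ this action is still at least as good as every action outside $B$, including $0$. So some action in $B$ is a best response. This gives a plan at $p$ that sells treatments in $B$ to a mass of at least $x(k,B)$ of problem $k$. ∎

**Claim 2.** *Suppose that $y\neq0$ and $u(y,a)\ge u(y,j)+\gamma$ for all $j\ne a$, where $\gamma\ge0$. Then $a$ is a best response to $y+z$ for every $z\in\mathbb R^T_+$ with $|z|\le\gamma/(2\bar b)$.*

*Proof.* Since $a$ is at least as good as $0$, we have $p_a\le\bar b$. Hence $u(z,a)\ge-\bar b|z|$, while $u(z,j)\le\bar b|z|$. ∎

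Suppose that a Client who knows her problem to be $a$ prefers treatment $a$ to every other action by at least $\delta>0$. By Claim 2, the message revealing $a$ can absorb a fraction $\mu_a\delta/(2\bar b)\le1$ of any other problem. Therefore

$$\kappa_k(p)\le1-\frac{\mu_a\delta}{2\bar b}\qquad\text{for all }k\ne a.\tag{3}$$

To prove Lemma 2, suppose that $v_\chi(p',c)>M$. Then some plan at $p'$ has a feasible level $\ell>M\ge0$. Every action with margin at least $\ell$ belongs to $B=\{a\in T:p'_a>p_a\}$, and $k\notin B$. Claim 1(b), with $z=p-p'$, and (2) give $\kappa_k(p)\le\chi$. So $k$ is not an anchor, a contradiction. ∎

### A.3 Proof of Theorem 1

Given an outcome of a regulation $R$, let $U(c)=\max_{p\in R}v_\chi(p,c)$. By Lemma 1, $U$ is $1$-Lipschitz.

**Claim 3.** *Suppose that $U$ is differentiable at $c$, and that $p(c)=c+M\mathbf1$ is separating with $M\ge0$. Then $w=-\nabla U(c)$ is a probability vector, and $w_k\le\mu_k\kappa_k(p(c))$ for every non-anchor $k$. The anchors carry weight at least $1-\chi$.*

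*Proof.* We have $U(c)=M$. An Expert with nearby costs can post $p(c)$, so Lemma 1 gives three lower bounds.

- At costs $c+\delta\mathbf1$, with $\delta$ of either sign, use full disclosure and level $M-\delta$. Then $U(c+\delta\mathbf1)\ge M-\delta$, so $\sum_kw_k=1$.
- At costs $c-\delta e_k$, with $\delta>0$, use full disclosure and level $M$. Then $U(c-\delta e_k)\ge M$, so $w_k\ge0$.
- At costs $c+\delta e_k$, with $\delta>0$ and $k$ not an anchor, use the plan of Claim 1(a). Level $M$ is feasible because $\kappa_k\le\chi$. Then $U(c+\delta e_k)\ge M-\delta\mu_k\kappa_k$, so $w_k\le\mu_k\kappa_k$.

The non-anchors thus have total weight at most $\chi$. ∎

In an honest outcome $U=M$, so Claim 3 proves part (i).

For part (ii), assume (W). We verify (1) in three steps.

*Step 1: extending the schedule.* Write $C=\prod_a(\underline c_a,\bar c_a)$ and let

$$D=C+\mathbb R\mathbf1=\{z:z_a-z_j<\bar c_a-\underline c_j\text{ for all }a,j\}.$$

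This set is open, convex and closed under coordinatewise maxima. Since the weights sum to one, $M(c+r\mathbf1)=M(c)-r$ whenever both points lie in $C$. Use this identity to extend $M$ to $D$.

The list $p(z)=z+M(z)\mathbf1$ is constant along diagonal lines. So the conditions on the weights hold almost everywhere in $D$, and $M$ is nonincreasing in each coordinate.

*Step 2: a path of costs.* Suppose that (1) fails at $c,c'$. Put $p'=p(c')$ and $m=p'-c$, and take a plan and level $\ell$ attaining $v_\chi(p',c)$. Then $\ell>M(c)\ge0$. Define

$$c^r=\max\{c,\ p'-r\mathbf1\}\in D,\qquad\varphi(r)=M(c^r),$$

where the maximum is coordinatewise.

Since $M(p'-r\mathbf1)=r$, monotonicity gives $\varphi(r)\le\min\{M(c),r\}$. At $\underline m=\min_{a\in T}m_a$ we have $\varphi(\underline m)=\underline m$, so $\underline m<\ell$. Let $r_0$ be the largest $r\in[\underline m,\ell]$ with $\varphi(r)=r$. Then $r_0<\ell$.

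Take $r\in(r_0,\ell)$ different from every $m_a$, and let $B_r=\{a\in T:m_a>r\}$. We have

$$p_a(c^r)-p'_a=\varphi(r)-\min\{m_a,r\}.$$

On $B_r$ this difference is strictly negative, and it is strictly smaller than on $T\setminus B_r$. So Claim 1(b) applies to $p(z)$ for every $z$ near $c^r$.

The set $B_r$ contains all actions with margin at least $\ell$. By (2) and Claim 1(b), no treatment outside $B_r$ is an anchor at $p(z)$. For almost every such $z$, (W) therefore gives

$$\sum_{k\in T\setminus B_r}w_k(z)\le\sum_{k\in T\setminus B_r}\big(\mu_k-x(k,B_r)\big)\le1-d(B_r).$$

As $r$ rises, exactly the coordinates of $c^r$ in $B_r$ fall, at unit speed. Hence $\varphi'(r)\ge d(B_r)$ for almost every $r\in(r_0,\ell)$. Under condition (a) the weights outside $B_r$ vanish, and $\varphi'(r)=1$.

*Step 3: the contradiction.* Under (a) we obtain $\varphi(\ell)=\ell>M(c)$, which is impossible. Under (b) we have $r_0\ge\underline m\ge0=m_0$, and so

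$$v_\chi(p',c)=\sum_{a\in A}d(a)\min\{m_a,\ell\}\le r_0+\int_{r_0}^\ell d(B_r)\,\mathrm dr\le\varphi(\ell)\le M(c).$$

This contradicts the failure of (1). ∎

### A.4 Proof of Corollary 1

The first statement follows from (1) and the monotonicity of $v_\chi$ in $\chi$.

For the second, relabel the treatments and choose $\delta>0$ and a closed cube $Q\subset C$ of side $2h>0$ with two properties. On $Q$, all inequalities in (A1) hold with slack at least $\delta$, and $s_2\ge s_1+\delta$. Put $\delta'=\min\{\delta,(1-\mu_1)h\}$ and

$$\bar\chi=1-\frac{\min\{\mu_1,\mu_2\}\,\delta'}{2\bar b}.$$

Suppose that $M$ is sustainable at some $\chi\ge\bar\chi$. On $Q$ we have $s_2-M\ge\delta$. By (3), no treatment other than $2$ is an anchor there. Theorem 1 then gives $w_1\le\mu_1$ almost everywhere on $Q$.

The nonnegative function $s_1-M$ therefore decreases in $c_1$ at rate at least $1-\mu_1$. On the half of $Q$ with lower $c_1$, it is at least $(1-\mu_1)h$. By (3), treatment $2$ is not an anchor on that half either. This contradicts Theorem 1(i). ∎

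### A.5 Proof of Theorem 2

Let $M$ be sustainable, and let $f=(\pi-M)^+$, which is Lipschitz. Take $c$ with $f(c)>0$ and a unique default $k$. The single message $(\mu,k)$ is a plan at $p(c)$, so $\kappa_j(p(c))=0$ for every $j\ne k$.

By Theorem 1(i), for almost every such $c$ the default is an anchor and $\nabla M(c)=-e_k=\nabla\pi(c)$. So $\nabla f=0$ almost everywhere on $\{f>0\}$. On $\{f=0\}$ the function is at its minimum, so its gradient vanishes wherever it exists. Hence $f$ is constant on $C$. The constant is positive because $M$ is protective. This proves (a) and (b).

Conversely, (a) and (b) put all weight on an anchor almost everywhere, so Theorem 1(ii) applies.

Finally, suppose that the default is always $k$. Then $p_k(c)$ equals the stated cap for every $c$. For any $p'$ obeying the cap, Lemma 2 gives $v_\chi(p',c)\le M(c)$ for almost every $c$. Both sides are continuous in $c$, so the inequality holds on all of $C$. ∎

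### A.6 Proof of Theorem 3

Fix $c$ at which $U$ is differentiable, and let $w=-\nabla U(c)$. Take the plan and level $\ell$ of the equilibrium played at $c$, as in Appendix A.1. Their value is $U(c)$. Put

$$f_i=\min\{m_{a_i},\ell\},\qquad\underline f=\min_if_i.$$

Call message $i$ *strict* if $a_i$ is its unique best response. Then $g_a>0$ if and only if some strict message has $a_i=a$.

The next claim adapts an indifference argument of Kamenica and Gentzkow (2011).

**Claim 4.** *Every strict message has $m_{a_i}=\underline f$.*

*Proof.* A strict message pays $m_{a_i}$ in equilibrium, so $f_i=m_{a_i}\le\ell$. Suppose that $f_j<f_i$, and move a small multiple of $y_j$ into $y_i$. Both actions remain best responses. Constraint (2) still holds, because $m_{a_j}<\ell$. The value strictly rises, contradicting Lemma 1. ∎

*Part (i).* Suppose that $g_a>0$ for every treatment. By Claim 4, all treatments have the same margin $M$, and $M\ge0$ by viability. Each treatment $a$ is strictly preferred to $0$ at some belief, so (A2) gives $p_a<b(a,a)$. Thus $M<\min_ts_t(c)$ and the list is separating. Claim 3 provides an anchor.

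*Part (ii).* Suppose that the inequality fails. Then

$$\sum_{a\ne k}g_a>2\bar b(1-\chi)\qquad\text{for every }k\in A.\tag{4}$$

In particular, there are two strict messages with different actions. At least one of these actions, say $a$, is a treatment.

*Case 1: $\underline f<\ell$.* By Claim 4, both actions have margin $\underline f$, so neither message enters (2). Moving a small multiple of one message into the other gives a second optimal plan with a different demand for $a$.

Both plans keep $\ell$ feasible after a small change in $c_a$. Each therefore gives $U(c+\delta e_a)\ge U(c)-\delta\,d(a)$ for small $\delta$ of either sign, with its own $d(a)$. So $w_a$ equals two different numbers, a contradiction.

*Case 2: $\underline f=\ell$.* Now $U(c)=\ell$, and every action in the plan has margin at least $\ell$. Let $d$ denote demand in this plan.

For each $k\in A$, construct a new plan as follows. Remove the fraction $1-\chi$ of every message with action $k$. Distribute the removed vector among the strict messages with other actions, in proportion to their advantages $u(y_i,a_i)-\max_{j\ne a_i}u(y_i,j)$.

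The removed mass is at most $1-\chi$, and the advantages sum to $\sum_{a\ne k}g_a$. By (4) and Claim 2, the result is a plan. Its demand for $k$ is $\chi d(k)$, and its other actions receive at least $(1-\chi)\mu_t$ of each problem $t$.

For $k\in T$, use the new plan with level $\ell$ at costs $c+\delta e_k$, where $\delta>0$. Its value is at least $\ell-\delta\chi d(k)$, so

$$w_k\le\chi d(k).$$

For $k=0$, use the new plan with level $\ell+\delta$ at costs $c-\delta\mathbf1$. Its value is at least $\ell+\delta(1-\chi d(0))$, so

$$\sum_{k\in T}w_k\ge1-\chi d(0).$$

Together these give $1\le\chi\sum_{k\in A}d(k)=\chi$, a contradiction. ∎

### A.7 Proof of Theorem 4

The inequality $\chi^\circ<1$ follows from (A1) and (3). We next establish one upper bound and two lower bounds.

Let $M_\chi(c)$ be the infimum of the margins $M\in[0,\min_ts_t(c))$ for which $c+M\mathbf1$ has an anchor, with $\inf\emptyset=\infty$. Let

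$$S_{-k}(c)=\sum_t\mu_t\max_{a\in A\setminus\{k\}}\big(b(t,a)-c_a\big).$$

By (A1), $S_{-k}(c)<S(c)$ for every $k\in T$.

**Claim 5.** *In any viable outcome and for almost every $c$, Client's payoff is at most*

$$\max\Big\{S(c)-M_\chi(c),\ \max_{k\in T}S_{-k}(c)\Big\}.$$

*Proof.* Apply Theorem 3(i). If $g_k=0$, Client does equally well without treatment $k$. Prices cover costs, so she obtains at most $S_{-k}(c)$. In the other case Expert earns at least $M_\chi(c)$, and total surplus is at most $S(c)$. ∎

**Claim 6.** $\liminf W_\chi(\varepsilon)\ge S(c^\circ)-M_\chi(c^\circ)$.

*Proof.* Let $k$ be an anchor at $c^\circ+M^\circ\mathbf1$, where $0\le M^\circ<\min_ts_t(c^\circ)$. Plans with one message per action lie in a compact set, and their best-response constraints are closed in the plan and the prices. So $\kappa_k$ is lower semicontinuous, and $k$ is an anchor at all nearby lists.

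Impose the single cap $p_k\le c^\circ_k+M^\circ+\varepsilon$. For small $\varepsilon$, the function $M(c)=c^\circ_k+M^\circ+\varepsilon-c_k$ is a margin schedule on the cube, and $k$ is an anchor at each of its lists. By Lemma 2 the cap sustains it. Client obtains $S(c)-M(c)$, which tends uniformly to $S(c^\circ)-M^\circ$. ∎

**Claim 7.** *For every treatment $k$, $\liminf W_\chi(\varepsilon)\ge S_k(c^\circ)$.*

*Proof.* Permit only the list with $p_k=c^\circ_k+\varepsilon$ and $p_a=b(a,a)$ for $a\ne k$. For small $\varepsilon$ we have $0<m_k<m_a$ for every other treatment $a$, throughout the cube.

By (A2), Client buys a treatment $a\ne k$ only when she is certain that her problem is $a$. So $x(k,T\setminus\{k\})=0$ in every plan, and no level above $m_k$ is feasible. Thus $v_\chi(p,c)\le m_k$.

Let Expert disclose fully. Client buys $k$ if $b(t,k)\ge p_k$, which includes the case $t=k$. Otherwise she buys $t$ with probability $m_k/m_t$, and buys nothing with the remaining probability. These are best responses, and every message pays $m_k$. So this is an Expert-optimal equilibrium. Client obtains $\sum_t\mu_t(b(t,k)-p_k)^+$, which tends to $S_k(c^\circ)$. ∎

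*Part (i).* Use the cap in the proof of Claim 6 with $M^\circ=0$. Viability bounds Client's payoff above by $S(c)$.

*Part (ii).* For each $k$, take the plan of Claim 1(a) at $p=c^\circ$. Average it with full disclosure, putting small positive weight on the latter, and merge messages with the same action.

Since $\kappa_k(c^\circ)<\chi$, the resulting plan has $x(k,T\setminus\{k\})>(1-\chi)\mu_k$. By (A1), each of its messages is strict. It is therefore a plan at all lists near $c^\circ$.

So no list near $c^\circ$ has an anchor, and $M_\chi(c)$ is bounded away from zero for $c$ near $c^\circ$. Claim 5 gives the result.

*Part (iii).* The lower bound follows from Claim 7 and $\sum_kS_k\ge S$.

In a specialized market, compactness of the set of beliefs extends the defining property to all $c$ near $c^\circ$. At any $p\ge c$, at most one treatment then gives Client a nonnegative payoff at each belief. Her equilibrium payoff is consequently $\sum_{a\in T}g_a$, and $g_a\le S_a(c)$ for each treatment. Theorem 3(ii) gives the upper bound. ∎

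### A.8 Proof of Proposition 1

Consider $p=c+M\mathbf1$ with $0\le M\le s_1$.

Treatment $1$ fails to be an anchor if and only if treatment $2$ is a best response to the message $\big((1-\chi)(1-q),\ q\big)$. For the "only if" direction, take a message recommending $2$ that contains at least this much of problem $1$. Scale it down, and add the remaining mass of problem $2$. For the "if" direction, reveal whatever is left over.

Comparing treatment $2$ with actions $1$ and $0$ at this message shows that treatment $1$ is an anchor if and only if

$$(1-\chi)(1-q)\Delta>q(l_2-\Delta)\qquad\text{or}\qquad M>M^1_\chi.$$

The same argument, with the message $\big(1-q,\ (1-\chi)q\big)$, shows that treatment $2$ is an anchor if and only if

$$(1-\chi)q(l_2-\Delta)>(1-q)\Delta\qquad\text{or}\qquad M>M^2_\chi.$$

If $\chi<\hat\chi$, one of the two left-hand inequalities holds at $c^\circ$, and Theorem 4(i) applies.

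If $\chi>\hat\chi$, both fail for all $c$ near $c^\circ$. Since $M^2_\chi<s_1$, we then have

$$M_\chi(c)=\big(\min\{M^1_\chi,M^2_\chi\}\big)^+,$$

which is continuous in $c$. With two treatments,

$$S_{-2}=S_1=(1-q)s_1,\qquad S_{-1}=S_2=qs_2+(1-q)(l_1-c_2)^+.$$

So the upper bound in Claim 5 matches the lower bounds in Claims 6 and 7. This proves the formula.

Finally, $M^1_\chi$ is a weighted average of $s_2$ and $l_1-c_2<s_2$, and $M^2_\chi$ is a weighted average of $s_1$ and $-c_1<s_1$. In each, the weight on the smaller term falls as $\chi$ rises. Both are therefore increasing in $\chi$, and $W_\chi$ is nonincreasing. ∎
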